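# A Square-Root Law for Very Large Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a logit model of choice among bundles, the covariance of a consumer's purchases is proportional to her Slutsky matrix. We ask how much of this is due to the logit errors. Our consumer has quasi-linear, concave quadratic utility over latent attributes and buys at most one unit of each good. Her independent taste shocks may attach to goods, to bundles (as Gumbel errors), or to both. We assume regular own-price responses, large baskets and small attribute vectors. Our error bounds depend on neither the number of goods nor the number of attributes.

When shocks attach only to goods, the normalized Slutsky matrix is asymptotically the *square root* of the normalized covariance matrix. Yet at fixed prices the distribution of baskets is then close in total variation to a bundle logit, and its likelihood has a closed-form approximation suited to negative sampling.

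If own-price semi-elasticities are equal across goods, two asymptotic conclusions hold for every mixture of shocks. The logit overstates substitution by a factor between one and two. A whitened cosine between two goods signs their cross-price effect once it exceeds 1/3 in absolute value. Both constants are sharp.

JEL classification: C25, D11, D12, L66
Keywords: bundle choice, complementarity, Slutsky matrix, embeddings, negative sampling

## 1 Introduction

We study what shopping baskets reveal about price responses when there are very many goods. Lanier, Large, and Quah (2022), henceforth LLQ, estimate such a demand system by giving each good a vector of latent attributes and each *bundle* an independent Gumbel error. Under quasi-linearity their model has a valuable implication: two goods are price complements for a consumer exactly when her purchases of them are positively correlated. They close by asking how complementarity relates to the cosine between attribute vectors.

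An independent error for every bundle is a strong assumption. It is at least as natural to attach shocks to *goods*, so that a wish for apples raises the value of every basket containing apples. But a choice probability is then an integral over a polyhedron defined by exponentially many inequalities.

An example shows what is at stake. A market sells many symmetric snacks with one attribute, being filling. Satiation dampens any push on total purchases by some factor $H>1$. A price cut is such a push, so the response of basket size to a uniform price cut is $1/H$ times its value without satiation. With good-level shocks, the day's cravings are another such push. They too are divided by $H$, so the *variance* of basket size is divided by $H^2$. In the bundle logit it is divided by $H$.

The share of a good's lost sales that is diverted to other goods is $1-1/H$. Table 1 shows what the two models infer about it from the same data.

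| Variance of basket size, relative to independent purchases | Diversion: shocks to bundles | Diversion: shocks to goods |
|---|---|---|
| 0.81 | 19% | 10% |
| 0.49 | 51% | 30% |
| 0.25 | 75% | 50% |

*Table 1: Limiting diversion in the example.*

We prove three theorems.

1. Theorem 1 approximates every entry of the Slutsky matrix $S$ and the basket covariance $\Sigma$. With $T$ the scale of the bundle-level errors, $\Sigma\approx TS+SDS$ for an explicit diagonal $D$. The bundle logit has $D=0$. Good-level shocks alone give $T=0$ and the square-root law. The factor of two and the cosine rule follow when semi-elasticities are equal.
2. Theorem 2 shows that when $T=0$ the *whole distribution* of baskets at given prices is nearly a bundle logit. With logistic shocks it is nearly an LLQ model with the same number of attributes. That model can therefore describe baskets almost perfectly and still misstate cross-price effects.
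3. Theorem 3 shows that when $T=0$ the probability of an ordinary basket is, up to a nearly constant factor, a product of one-dimensional probabilities. Negative sampling removes such a factor.

All results concern one consumer with quasi-linear quadratic utility, unit quantities, and shocks that are independent and regular. They are approximations for large baskets: with about $s$ uncertain purchases, attribute vectors have length of order $s^{-1/2}$, up to a small power of $s$. Each pair of goods then interacts weakly, but total satiation can be strong. We make no claim about small baskets of strongly interacting goods.

Section 2 discusses earlier work and Section 3 sets out the model. Sections 4, 5 and 6 give the three theorems. Proofs are in the Appendix.

## 2 Literature

### 2.1 Complementarity and correlation

Proportionality between demand covariances and the Slutsky matrix goes back to Theil (1975). Athey and Stern (1998), Gentzkow (2007), and Iaria and Wang (2020) study when correlation indicates complementarity. Gentzkow combines correlated good-level tastes with bundle-level logit errors, for a few goods. Our results show that the form of the shocks matters even when tastes are uncorrelated.

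That variance scales with a squared multiplier is known for linear social interactions (Graham, 2008). A related inequality holds for magnets in random fields (Schwartz and Soffer, 1985), and Menzel (2016) develops limit theory for large discrete games. What we add is an entrywise law for the exact solution of the consumer's integer program, and an approximation to its distribution over all bundles.

### 2.2 Quadratic binary models and random maximization

The bundle logit is an Ising model. For one attribute and no good-level shocks, Mikulincer and Sohn (2025) approximate its covariance matrix, over a wider range of interaction strengths than ours. Lee, Deb, and Mukherjee (2025) prove limit theorems for linear statistics with random fields under a high-temperature condition. Theorem 1 allows any rank and is uniform down to zero temperature, $T=0$. Our centering is the mean-field one, also used by Koehler, Lee, and Risteski (2022).

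Maximization after good-level logistic shocks is the first-order "perturb-and-MAP" model, proposed by Papandreou and Yuille (2011) as an approximation to the logit; see also Hazan et al. (2016). Theorem 2 shows that in our regime it approximates a *different* logit. For a fixed basket size and no other interaction, the analogous comparison is between Pareto and conditional Poisson sampling (Bondesson, Traat, and Lundqvist, 2006).

Our proofs remove one or two goods at a time, as in the cavity method (Mézard, Parisi, and Virasoro, 1987).

## 3 The model

A bundle is $q\in\{0,1\}^L$. Good $\ell$ has price $p_\ell$ and attributes $\alpha_\ell\in\mathbb R^K$, and $A=[\alpha_1,\dots,\alpha_L]$. The consumer maximizes

$$U(q)+\varepsilon'q+T\nu_q,\qquad U(q)=b'Aq-\tfrac12\|Aq\|^2-p'q. \tag{1}$$

Here $T\ge0$, each $\nu_q$ is standard Gumbel, and all the $\varepsilon_\ell$ and $\nu_q$ are independent. The $\varepsilon_\ell$ may have different distributions. Setting $\varepsilon=0$ and $T=1$ gives the quasi-linear LLQ model with unit quantities, after rescaling $A$, $b$ and $p$.

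Let $P$ be the distribution of the chosen bundle and $\Sigma$ its covariance matrix. Let $S_{ij}=-\partial E[q_i]/\partial p_j$ be the Slutsky matrix, with its sign reversed.

Write $\pi_\ell(t)=\Pr(t+\varepsilon_\ell+T(\nu-\nu')>0)$, with $\nu,\nu'$ independent standard Gumbel variables. This is the demand for good $\ell$ in isolation, and we assume it is three times continuously differentiable. Let $z$ solve

$$z=b-\sum_\ell\alpha_\ell\,\pi_\ell(\alpha_\ell'z-p_\ell). \tag{2}$$

This is the first-order condition of a strongly convex problem, so $z$ exists and is unique. Define

$$F_\ell(u)=\pi_\ell(\alpha_\ell'z-p_\ell+u),\quad m_\ell=F_\ell(0),\quad f_\ell=F_\ell'(0),\quad v_\ell=m_\ell(1-m_\ell). \tag{3}$$

These three numbers approximate the good's purchase probability, own-price slope and variance. We call $r_\ell=f_\ell/v_\ell$ its *semi-elasticity* (it is that of the purchase odds). The *effective basket size* is $s=\sum_\ell v_\ell$.

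**Assumption 1** *There is $B\ge1$ such that, for every $\ell$, we have $v_\ell>0$, $r_\ell\ge1/B$ and*

$$|F_\ell^{(k)}(u)|\le Bv_\ell e^{B|u|},\qquad k=1,2,3,\quad u\in\mathbb R. \tag{4}$$

**Assumption 2** *There is $\tau\ge2$ such that $\|\alpha_\ell\|^2\le\tau/s$ for every $\ell$.*

Assumption 1 holds with $B=1$ in the LLQ model. When $T=0$ it holds for logistic or normal shocks whose semi-elasticities are bounded above and away from zero. Goods may be arbitrarily rare, so $L$ may be arbitrarily large relative to $s$.

Throughout, $C$ is a sufficiently large constant that depends only on $B$ and may change between occurrences.

## 4 Comparative statics

Let $F=\operatorname{diag}(f_\ell)$ and $V=\operatorname{diag}(v_\ell)$. Let $\omega_\ell=v_\ell-Tf_\ell\ge0$ be the part of $v_\ell$ due to $\varepsilon_\ell$. Set

$$G=AFA',\qquad H=I+G,\qquad D=\operatorname{diag}(\omega_\ell/f_\ell^2), \tag{5}$$

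$$S^0=F-FA'H^{-1}AF=(F^{-1}+A'A)^{-1},\qquad \Sigma^0=TS^0+S^0DS^0. \tag{6}$$

In this section $\eta$ stands for $\tau^Cs^{-1/8}$.

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $s\ge\tau^C$. Then*

$$|S_{ij}-S^0_{ij}|+|\Sigma_{ij}-\Sigma^0_{ij}|\le\begin{cases}\eta\,v_iv_j/s,&i\ne j,\\ \eta\,v_i,&i=j.\end{cases} \tag{7}$$

*Consequently, in operator norm,*

$$\big\|V^{-1/2}(\Sigma-TS-SDS)V^{-1/2}\big\|\le\eta. \tag{8}$$

The natural size of a cross-price effect is $v_iv_j/s$, so (7) is informative about individual pairs of goods. The effect is governed by $\alpha_i'H^{-1}\alpha_j$, which discounts attributes that the rest of the basket can easily replace.

The raw cosine is therefore not enough, even in the LLQ model. Let $G$ tend to $\operatorname{diag}(g,0)$ and take two goods with attributes $(a,\pm1)/\sqrt s$. Their cosine is near one when $a$ is large, yet for large $s$ they are complements if $1+g>a^2$.

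**Corollary 1 (Square-root law)** *Under the conditions of Theorem 1, let $T=0$ and $\hat D=\operatorname{diag}(\Sigma_{\ell\ell}/S_{\ell\ell}^2)$. Then*

$$\big\|\hat D^{1/2}S\hat D^{1/2}-(\hat D^{1/2}\Sigma\hat D^{1/2})^{1/2}\big\|\le\eta. \tag{9}$$

So own-price slopes and the basket covariance at one price vector determine the normalized Slutsky matrix in the limit. The analyst need not know $A$, $K$ or the distributions of the shocks.

Usually she will not know $T$ either. Suppose all goods have the same semi-elasticity $r$, so that a logit analyst would report $r\Sigma$ as the Slutsky matrix. Then $rT\in[0,1]$ is the share of variance due to bundle-level errors. Define the *whitened embeddings*

$$\gamma_\ell=\big(H^{-1}+(1-rT)H^{-2}\big)^{1/2}\alpha_\ell .$$

**Corollary 2** *Under the conditions of Theorem 1, suppose $r_\ell=r$ for all $\ell$. Then*

$$\tfrac12(F-r\Sigma)-\eta F\ \preceq\ F-S\ \preceq\ (F-r\Sigma)+\eta F, \tag{10}$$

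*and for $i\ne j$,*

$$\left|\frac{r\Sigma_{ij}}{f_if_j}+\gamma_i'\gamma_j\right|\le\frac\eta s, \tag{11}$$

$$\left|\frac1{f_if_j}\frac{\partial E[q_i]}{\partial p_j}-\frac34\gamma_i'\gamma_j\right|\le\frac14\|\gamma_i\|\|\gamma_j\|+\frac\eta s. \tag{12}$$

The matrix $F-S$ collects the cross-price effects, so (10) is the factor of two, in the sense of quadratic forms. By (11), the $\gamma_\ell$ are the loadings that fit the off-diagonal covariances, whatever $T$ may be.

Let $c_{ij}$ be the cosine between $\gamma_i$ and $\gamma_j$. By (12), *the goods are substitutes if $c_{ij}>1/3$ and complements if $c_{ij}<-1/3$*, provided $s\|\gamma_i\|\|\gamma_j\|(3|c_{ij}|-1)>4\eta$.

Neither constant can be improved. Take $T=0$ and standard logistic shocks. With one attribute and $G=g$, the ratio of $F-\Sigma^0$ to $F-S^0$ is $(2+g)/(1+g)$, which ranges over $(1,2)$.

With two attributes, let $G$ tend to $\operatorname{diag}(g,1/g)$ and let $\sqrt s\,\gamma_i,\sqrt s\,\gamma_j$ tend to $(1,\pm a)$, where $1<a^2<2$. The limiting cosine can be any number in $(-1/3,0)$. The cross-price effect has the limiting sign of $\frac{1+g}{2+g}-a^2\frac{1+g}{1+2g}$, which is positive for large $g$. These goods are bought together and are substitutes.

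## 5 Identification

Can the rest of the basket distribution tell us which kind of shock is present? Let $\lambda=\tau\log s$, and call a bundle *ordinary* if it lies in

$$\mathcal B=\{q:\ \|q-m\|_1\le4s,\ \ \|A(q-m)\|\le\lambda^2\}. \tag{13}$$

Let $\Pi$ be the distribution of independent purchases with means $m_\ell$. Put $G_2=\sum_\ell r_\ell f_\ell\alpha_\ell\alpha_\ell'$, and let $\tilde A$ have columns $(r_\ell I+\frac12G_2)\alpha_\ell$. Consider the bundle logit

$$\hat P(q)\ \propto\ \Pi(q)\exp\big(-(q-m)'A'\tilde A(q-m)\big),\qquad q\in\mathcal B. \tag{14}$$

**Theorem 2** *Suppose $T=0$, Assumptions 1 and 2 hold, and $s\ge\tau^C$. Then*

$$\|P-\hat P\|_{TV}\le\lambda^C/\sqrt s .$$

*If all the $r_\ell$ are equal, the same holds with (14) defined on all of $\{0,1\}^L$.*

Thus a quadratic logit over bundles emerges without any bundle-level errors. In general each good has an embedding vector and a context vector, as in Ruiz, Athey, and Blei (2020).

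With standard logistic shocks, $r_\ell=1$ and $\Pi(q)\propto\exp(z'Aq-p'q)$. Then (14), on all bundles, is exactly the LLQ model at the same prices, with

$$\hat A=(2I+G)^{1/2}A,\qquad \hat b=(2I+G)^{-1/2}z+\hat Am. \tag{15}$$

That model has the same $m$ and $f$ as the true one, and $H^2$ in place of $H$. Applying Theorem 1 to both, their own-price slopes agree in the limit, while their cross-price effects are approximately

$$v_iv_j\,\alpha_i'H^{-1}\alpha_j\quad\text{(true)},\qquad v_iv_j\,\alpha_i'(H^{-1}+H^{-2})\alpha_j\quad\text{(logit)}.$$

No test based on $o(\sqrt s/\lambda^C)$ independent baskets at these prices can distinguish the two models asymptotically. Larger samples could do so only through differences that vanish as $s$ grows.

## 6 Estimation

Let $\partial_\ell U(q)$ be the change in $U$ from setting $q_\ell=1$ rather than $q_\ell=0$, holding the other goods fixed. When $T=0$, the probability that no single addition or removal improves on $q$ is

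$$\Lambda(q)=\prod_\ell\Pr\Big((2q_\ell-1)\big(\varepsilon_\ell+\partial_\ell U(q)\big)>0\Big). \tag{16}$$

This takes $O(KL)$ operations to evaluate. For logistic shocks it is the pseudo-likelihood of Besag (1975). It imposes only $L$ of the $2^L-1$ inequalities that define optimality, so $P\le\Lambda$. The next theorem says that the omitted inequalities cost every ordinary bundle almost the same factor.

**Theorem 3** *Suppose $T=0$, Assumptions 1 and 2 hold, and $s\ge\tau^C$. Then $P(\mathcal B)\ge1-1/s$, and for all $q,\tilde q\in\mathcal B$,*

$$\left|\log\frac{P(q)}{P(\tilde q)}-\log\frac{\Lambda(q)}{\Lambda(\tilde q)}\right|\le\frac{\lambda^C}{s}\|q-\tilde q\|_1. \tag{17}$$

*Moreover, the distribution on $\mathcal B$ proportional to $\Lambda$ is within $\lambda^C/\sqrt s$ of $P$ in total variation.*

Negative sampling, like the sampling of alternatives in McFadden (1978), needs only probability ratios. By Proposition 5 of LLQ, the conditional probability of $q$ within a signal set $Q$ is $P(q)/\sum_{\tilde q\in Q}P(\tilde q)$.

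Suppose the members of $Q$ are ordinary and differ pairwise in at most $n$ goods. By (17), replacing $P$ with $\Lambda$ changes the logarithm of this probability by at most $n\lambda^C/s$. For comparison, the interaction term $\alpha_\ell'A(q-m)$ in a good's marginal utility has scale $s^{-1/2}$. This approximates the conditional likelihood; we do not derive the sampling properties of its maximizer.

## 7 Conclusion

For large baskets of small goods, the bundle logit describes purchases well even when tastes fluctuate good by good. Its price predictions then need the correction in (9). With equal semi-elasticities the discrepancy is at most a factor of two, and a whitened cosine beyond $1/3$ gives a sign that is robust to the mixture of shocks.

We have not treated small baskets, multiple units or income effects. Extending Theorem 2 to mixed shocks also remains open.

## 8 Appendix

### 8.1 Preliminaries

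Put $\delta=\sqrt{\tau/s}$, so that $\|\alpha_\ell\|\le\delta$ and $s\delta^2=\tau$. We write $X\lesssim Y$ or $X=O(Y)$ when $\|X\|\le\tau^CY$.

Let $x_\ell=\varepsilon_\ell+\alpha_\ell'z-p_\ell$ and $y(q)=A(q-m)$. By (2), up to a constant,

$$U(q)+\varepsilon'q=x'q-\tfrac12\|y(q)\|^2. \tag{18}$$

Lowering prices by $h$ replaces $x$ with $x+h$, with $m$ held fixed. Replacing $(q_\ell,m_\ell,\alpha_\ell,x_\ell)$ with $(1-q_\ell,1-m_\ell,-\alpha_\ell,-x_\ell)$ preserves our assumptions and conclusions. So we assume $m_\ell\le1/2$, which gives $m_\ell\le2v_\ell$.

Let $\psi(t)=T\log(1+e^{t/T})$ and $\chi=\psi'$. When $T=0$, let $\psi(t)=t^+$ and $\chi(t)=1\{t>0\}$. Then $F_\ell(u)=E\chi(x_\ell+u)$. Since $E[\chi(x_\ell)(1-\chi(x_\ell))]=Tf_\ell$, we have $\operatorname{Var}\chi(x_\ell)=\omega_\ell$. In particular $T\le B$.

Given $x$, let $q^0$ have independent coordinates with means $\chi(x_\ell)$. Its unconditional distribution is $\Pi$. Put

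$$\xi=E[y(q^0)\mid x]=\sum_\ell\alpha_\ell(\chi(x_\ell)-m_\ell).$$

Pinelis (1994, Section 3) shows that a martingale $X_j$ in Euclidean space with bounded increments $d_j$ satisfies, for $t\ge0$,

$$E_{j-1}\cosh(t\|X_j\|)\le\big(1+E_{j-1}[e^{t\|d_j\|}-1-t\|d_j\|]\big)\cosh(t\|X_{j-1}\|).$$

Suppose a vector-valued function $\phi(q)$ changes by at most $c$ when one coordinate changes. Its Doob martingale under $\Pi$ has $\|d_j\|\le c$ and $E_{j-1}\|d_j\|^2\le c^2v_j$. Hence

$$E_\Pi e^{t\|\phi-E_\Pi\phi\|}\le2\exp\big(s(e^{tc}-1-tc)\big), \tag{19}$$

$$\Pi\big(\|\phi-E_\Pi\phi\|>2c\sqrt{sn}\big)\le2e^{-n},\qquad 0\le n\le s. \tag{20}$$

### 8.2 Proof of Theorem 1

Call a random vector $X$ *tame* if $E\|X\|^k\le\tau^{C_k}$ for every $k$, with $C_k$ depending only on $B$ and $k$. Call it *small* if also $E\|X\|\lesssim\delta^{1/2}$. Products and averages of tame variables are tame. By Cauchy–Schwarz,

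$$E[\|X\|\|Y\|]\le(E\|X\|)^{1/2}(E[\|X\|\|Y\|^2])^{1/2}\lesssim\delta^{1/4}\qquad\text{if $X$ is small and $Y$ is tame.} \tag{21}$$

For a set $J$ of goods and $u\in\mathbb R^K$, consider choice from $\{0,1\}^J$ with utility

$$\sum_{\ell\in J}x_\ell q_\ell-\tfrac12\|y\|^2,\qquad y=u+\sum_{\ell\in J}\alpha_\ell(q_\ell-m_\ell),$$

plus Gumbel errors of scale $T$. Let $W_J(u)=T\log\sum_q\exp(\text{utility}/T)$, or the maximum utility when $T=0$. Write $\langle\cdot\rangle$ for the mean over choices given $x$, and let $\bar y_J(u)=\langle y\rangle$ and $\bar q=\langle q\rangle$. When $T=0$, ties have probability zero. The function $W_J(u)+\frac12\|u\|^2$ is convex, with subgradient $u-\bar y_J(u)$.

To remove a good $\ell\in J$, put $u_t=u+(t-m_\ell)\alpha_\ell$ and $y_t=\bar y_{J\setminus\ell}(u_t)$. Define $\Delta_\ell=y_1-y_0$ and

$$\theta_\ell=W_{J\setminus\ell}(u_1)-W_{J\setminus\ell}(u_0)=-\int_0^1\alpha_\ell'y_t\,dt. \tag{22}$$

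These variables are independent of $x_\ell$, and

$$\bar q_\ell=\chi(x_\ell+\theta_\ell),\qquad \bar y_J(u)=y_0+\bar q_\ell\Delta_\ell. \tag{23}$$

So the derivative of $E\bar y_J(u)$ with respect to a shift in $x_\ell$ is $E[F_\ell'(\theta_\ell)\Delta_\ell]$. It is continuous in the shifts by bounded convergence. Changing $u$ by $e$ affects choices in the same way as shifting $x$ by $-A'e$. Therefore

$$\nabla_uE\bar y_J(u)=I-M_J(u),\qquad M_J(u)=\sum_{\ell\in J}E[F_\ell'(\theta_\ell)\Delta_\ell]\,\alpha_\ell'. \tag{24}$$

The matrix $M_J(u)$ is the Hessian of a convex function, so it is positive semidefinite.

We use three lemmas, proved in Section 8.3.

**Lemma 1** *For all $J$ and $\|u\|\le4$, both $\bar y_J(u)$ and $\exp(C\delta\|\bar y_J(u)\|)$ are tame, and $E\langle\|y\|^3\rangle\lesssim1$. The first two claims also hold for $\xi$, with its terms multiplied by any constants bounded by $2B$. For $\|u\|\le3$, $\operatorname{tr}M_J(u)\lesssim1$.*

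**Lemma 2** *If $J$ omits at most three goods and $\|u\|\le2$, then $\bar y_J(u)-H^{-1}(u+\xi)$ is small.*

**Lemma 3** *If $J$ omits at most two goods and $\|u\|\le1$, then $\nabla_uE\bar y_J(u)=H^{-1}+O(\delta^{1/4})$.*

**Proof of Theorem 1.** By (22), (23) and Lemma 1,

$$Eq_i=EF_i(\theta_i)=m_i+O(v_i\delta),\qquad S_{ii}=EF_i'(\theta_i)=f_i+O(v_i\delta).$$

Also $S^0_{ii}=f_i+O(v_i\delta^2)$ and $\Sigma^0_{ii}=v_i+O(v_i\delta^2)$. This gives the diagonal case of (7).

*Reduction to two goods.* Fix $i\ne j$ and let $J$ contain all other goods. Put $u_{tt'}=(t-m_i)\alpha_i+(t'-m_j)\alpha_j$ and $W_{tt'}=W_J(u_{tt'})$. Define

$$\kappa_i=W_{10}-W_{00},\qquad\kappa_j=W_{01}-W_{00},\qquad\Gamma=W_{11}-W_{10}-W_{01}+W_{00}.$$

As in (22),

$$\kappa_i=-\int_0^1\alpha_i'\bar y_J(u_{t0})\,dt,\qquad\Gamma=-\int_0^1\alpha_i'\big[\bar y_J(u_{t1})-\bar y_J(u_{t0})\big]dt.$$

By Lemma 2, $\Gamma/\delta$ and $(\kappa_i+\alpha_i'H^{-1}\xi)/\delta$ are small, and likewise for $j$. Write $\Xi=|\kappa_i|+|\kappa_j|+|\Gamma|$ and $\Omega=\operatorname{Cov}(\xi)=\sum_\ell\omega_\ell\alpha_\ell\alpha_\ell'$. Lemma 3 and (21) give

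$$\begin{gathered}E\Gamma=-\alpha_i'H^{-1}\alpha_j+O(\delta^{9/4}),\qquad E\big[|\Gamma|\,\Xi\,e^{C\Xi}\big]\lesssim\delta^{9/4},\\ \operatorname{Cov}(\kappa_i,\kappa_j)=\alpha_i'H^{-1}\Omega H^{-1}\alpha_j+O(\delta^{9/4}).\end{gathered} \tag{25}$$

In the full system,

$$\theta_i=\kappa_i+\psi(x_j+\kappa_j+\Gamma)-\psi(x_j+\kappa_j)=\kappa_i+\Gamma\tilde\chi_j,\qquad\tilde\chi_j=\int_0^1\chi(x_j+\kappa_j+t\Gamma)\,dt.$$

Let $E_*$ denote expectation over $(x_i,x_j)$ alone, with $\operatorname{Cov}_*$ and $\operatorname{Var}_*$ defined accordingly.

*Cross-price effects.* Differentiating $EF_i(\theta_i)$ with respect to a shift in $x_j$ gives

$$S_{ij}=E\big[F_i'(\theta_i)\{\chi(x_j+\kappa_j+\Gamma)-\chi(x_j+\kappa_j)\}\big].$$

The first factor is $f_i+O(v_i\Xi e^{B\Xi})$. The second has the sign of $\Gamma$, and its $E_*$-mean is $f_j\Gamma+O(v_j|\Gamma|\Xi e^{B\Xi})$. So (25) yields $S_{ij}=S^0_{ij}+O(v_iv_j\delta^{9/4})$.

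*Covariances.* For $T>0$ the logit formula gives $\operatorname{Cov}(q\mid x)=T\nabla_x\bar q$. Hence, for all $T\ge0$,

$$\Sigma=TS+\operatorname{Cov}(\bar q). \tag{26}$$

Write $\chi_i=\chi(x_i+\kappa_i)$ and $\bar q_i=\chi_i+N_i$. Put

$$\bar N_i=\chi(x_i+\kappa_i+|\Gamma|)-\chi(x_i+\kappa_i-|\Gamma|),$$

and define the same objects for $j$. Then $|N_i|\le\bar N_i$, $|\tilde\chi_j-\chi_j|\le\bar N_j$ and $E_*\bar N_i\lesssim v_i|\Gamma|e^{B\Xi}$. Since $\bar N_i$ and $\bar N_j$ are independent under $E_*$,

$$\operatorname{Cov}_*(N_i,N_j)\lesssim v_iv_j\Gamma^2e^{C\Xi}.$$

Integrating $N_i$ over $x_i$ gives

$$F_i(\kappa_i+\Gamma\tilde\chi_j)-F_i(\kappa_i)=f_i\Gamma\chi_j+O\big(v_i|\Gamma|e^{B\Xi}(\Xi+\bar N_j)\big).$$

Moreover $E_*\chi_j\lesssim v_je^{C\Xi}$ and $\operatorname{Var}_*\chi_j=\omega_j+O(v_j\Xi e^{B\Xi})$. It follows that

$$\operatorname{Cov}_*(N_i,\chi_j)=f_i\omega_j\Gamma+O(v_iv_j|\Gamma|\Xi e^{C\Xi}).$$

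Add the symmetric term and use $\operatorname{Cov}_*(\chi_i,\chi_j)=0$ to obtain

$$E\operatorname{Cov}_*(\bar q_i,\bar q_j)=(f_i\omega_j+f_j\omega_i)E\Gamma+O(v_iv_j\delta^{9/4}).$$

Next, $E_*\bar q_i=m_i+f_i\kappa_i+O\big(v_i(|\Gamma|+\Xi^2)e^{B\Xi}\big)$, where $(|\Gamma|+\Xi^2)/\delta$ is small. By (21),

$$\operatorname{Cov}(E_*\bar q_i,E_*\bar q_j)=f_if_j\operatorname{Cov}(\kappa_i,\kappa_j)+O(v_iv_j\delta^{9/4}).$$

Summing the last two displays and using (25), $\operatorname{Cov}(\bar q_i,\bar q_j)$ is within $O(v_iv_j\delta^{9/4})$ of

$$-(f_i\omega_j+f_j\omega_i)\,\alpha_i'H^{-1}\alpha_j+f_if_j\,\alpha_i'H^{-1}\Omega H^{-1}\alpha_j=(S^0DS^0)_{ij}.$$

Since $\delta^{9/4}\lesssim s^{-9/8}$, (26) completes the proof of (7).

The matrix with entries $\sqrt{v_iv_j}/s$ has norm one. So $S-S^0$ and $\Sigma-\Sigma^0$, multiplied on both sides by $V^{-1/2}$, have norm at most $2\eta$. As $\|VD\|\le B^2$ and $0\preceq S^0\preceq BV$, (8) follows. ∎

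**Proof of Corollary 1.** Let $X=D^{1/2}S^0D^{1/2}$ and $Y=\hat D^{1/2}\Sigma\hat D^{1/2}$. Theorem 1 gives $\hat DD^{-1}=I+O(\eta)$. Hence $\hat D^{1/2}S\hat D^{1/2}=X+O(\eta)$ and $Y=X^2+O(\eta)$. By (6), $\|X^{-1}\|\le B+B^2\tau$.

If $e$ is a unit eigenvector of $Y^{1/2}-X$ with eigenvalue $\mu$, then $e'(Y-X^2)e=\mu\,e'(Y^{1/2}+X)e$. So $|\mu|\le\|X^{-1}\|\|Y-X^2\|\lesssim\eta$. ∎

**Proof of Corollary 2.** Here $rD=(1-rT)F^{-1}$. Using $G=H-I$ in (6),

$$F-r\Sigma^0=FA'\big(H^{-1}+(1-rT)H^{-2}\big)AF,\qquad F-S^0=FA'H^{-1}AF.$$

Since $H^{-2}\preceq H^{-1}$, Theorem 1 gives (10) and (11). Also $\alpha_i'H^{-1}\alpha_j=\gamma_i'N\gamma_j$, where $N=(I+(1-rT)H^{-1})^{-1}$ has eigenvalues in $[1/2,1]$. Thus $\|N-\frac34I\|\le\frac14$, which gives (12). (The resulting $1/3$ is the constant in Wielandt's inequality for condition number two.) ∎

### 8.3 Proofs of Lemmas 1–3

**Proof of Lemma 1.** For $T>0$, the choice distribution given $x$ is that of $q^0$ reweighted by $e^{-\|y\|^2/2T}$, a decreasing function of $\|y\|$. So $\|y\|$ is stochastically smaller than under $q^0$. For $T=0$ the same holds by optimality, since $q^0$ maximizes the linear part of utility.

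Now apply (19) with $c=\delta$. Taking $t=\tau^{-1/2}$ bounds all moments. Taking $t=kC\delta$ bounds the required exponential moments, because $s\delta^4\le1$. Jensen's inequality passes these bounds to $\bar y_J(u)$, and the same argument applies to the weighted versions of $\xi$.

Monotonicity of subgradients gives $\alpha_\ell'\Delta_\ell\le\|\alpha_\ell\|^2$. Therefore

$$\operatorname{tr}M_J(u)\le\sum_\ell\delta^2Bv_\ell\,Ee^{B|\theta_\ell|}\lesssim1.\qquad∎$$

**Proof of Lemma 2.** Define the random map

$$\Psi(y)=y-u-\sum_{\ell\in J}\alpha_\ell\big(\chi(x_\ell-\alpha_\ell'y)-m_\ell\big).$$

As $\chi$ is increasing, $(y-\tilde y)'(\Psi(y)-\Psi(\tilde y))\ge\|y-\tilde y\|^2$. With $\bar y=\bar y_J(u)$ and $y^*=H^{-1}(u+\xi)$, this gives

$$\|\bar y-y^*\|\le\|\Psi(\bar y)\|+\|\Psi(y^*)\|.$$

The left side is tame by Lemma 1. We bound the mean of each term on the right.

*The first term.* By (23),

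$$\Psi(\bar y)=\sum_{\ell\in J}\alpha_\ell\big[\chi(x_\ell+\theta_\ell)-\chi(x_\ell-\alpha_\ell'\bar y)\big].$$

The function $t\|\alpha_\ell\|^2-\alpha_\ell'y_t$ is increasing in $t$. So $\alpha_\ell'y_t$ varies over $[0,1]$ by at most $e_\ell=2\|\alpha_\ell\|^2-\alpha_\ell'\Delta_\ell$. Both $-\theta_\ell$ and $\alpha_\ell'\bar y$ are averages of its values, so $|\theta_\ell+\alpha_\ell'\bar y|\le e_\ell$.

The variable $e_\ell$ is independent of $x_\ell$, and $e_\ell/\delta$ is tame. By (24) and Lemma 1,

$$Ee_\ell=\|\alpha_\ell\|^2+\int_0^1\alpha_\ell'M_{J\setminus\ell}(u_t)\alpha_\ell\,dt\lesssim\delta^2.$$

Using $\exp(t)\le1+t\exp(t)$, the mean absolute value of the $\ell$th bracket is at most

$$E\big[F_\ell(\theta_\ell+e_\ell)-F_\ell(\theta_\ell-e_\ell)\big]\le2Bv_\ell\,E\big[e_\ell\exp(B|\theta_\ell|+Be_\ell)\big]\lesssim v_\ell\delta^2.$$

Hence $E\|\Psi(\bar y)\|\lesssim s\delta^3\lesssim\delta$.

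*The second term.* Restoring the omitted goods changes $\Psi$ by at most $3\delta$. Since $y^*-u-\xi=-Gy^*$,

$$\Psi(y^*)=-\sum_{\ell=1}^L\alpha_\ell Z_\ell+O(\delta),\qquad Z_\ell=\chi(x_\ell-\alpha_\ell'y^*)-\chi(x_\ell)+f_\ell\alpha_\ell'y^*.$$

Fix $i\ne j$. Let $y^{ij}$ be $y^*$ with terms $i$ and $j$ deleted from $\xi$, and put $c_i=-\alpha_i'y^{ij}$. Then $|c_i+\alpha_i'y^*|\le2\delta^2$. So $|Z_i-Z_i^0|\le Z_i^1$, where

$$Z_i^0=\chi(x_i+c_i)-\chi(x_i)-f_ic_i,\qquad Z_i^1=\chi(x_i+c_i+2\delta^2)-\chi(x_i+c_i-2\delta^2)+2f_i\delta^2.$$

Under $E_*$, the pairs $(Z_i^0,Z_i^1)$ and $(Z_j^0,Z_j^1)$ are independent. Assumption 1 gives

$$|E_*Z_i^0|\lesssim v_ic_i^2e^{B|c_i|},\qquad E_*|Z_i^0|\lesssim v_i|c_i|e^{B|c_i|},\qquad E_*Z_i^1\lesssim v_i\delta^2e^{B|c_i|}.$$

Since $c_i/\delta$ and $e^{B|c_i|}$ are tame, $|EZ_iZ_j|\lesssim v_iv_j\delta^3$ and $E|Z_i|\lesssim v_i\delta$. The difference of $\chi$'s in $Z_i$ is at most one in absolute value, so also $EZ_i^2\lesssim v_i\delta$. Thus

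$$E\Big\|\sum_\ell\alpha_\ell Z_\ell\Big\|^2\lesssim\delta^2(s\delta+s^2\delta^3)\lesssim\delta.\qquad∎$$

**Proof of Lemma 3.** *Case 1: $T\le1/(2B)$.* Then $\omega_\ell\ge v_\ell/2$ and $f_\ell/\omega_\ell\le2B$. So

$$\zeta=\sum_{\ell\in J}\frac{f_\ell}{\omega_\ell}\big(\chi(x_\ell)-m_\ell\big)\alpha_\ell$$

is tame and has mean zero. Let $g_\ell(t)=E[\chi(x_\ell+t)(\chi(x_\ell)-m_\ell)]$. Then $|g_\ell(t)-\omega_\ell|\le|F_\ell(t)-m_\ell|$, and so

$$\Big|F_\ell'(t)-\frac{f_\ell}{\omega_\ell}g_\ell(t)\Big|\lesssim v_\ell|t|e^{B|t|}.$$

Lemma 2, applied to $J\setminus\ell$, shows that $\Delta_\ell$ is small. By (21), (23) and (24),

$$M_J(u)-E[\bar y_J(u)\zeta']=\sum_{\ell\in J}E\Big[\Big(F_\ell'(\theta_\ell)-\frac{f_\ell}{\omega_\ell}g_\ell(\theta_\ell)\Big)\Delta_\ell\Big]\alpha_\ell'\lesssim s\delta^2\delta^{1/4}\lesssim\delta^{1/4}.$$

Lemma 2 also gives $E[\bar y_J(u)\zeta']=H^{-1}E[\xi\zeta']+O(\delta^{1/4})$. Finally $E[\xi\zeta']=G+O(\delta^2)$ and $I-H^{-1}G=H^{-1}$.

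*Case 2: $T>1/(2B)$.* The second derivative of $\bar y_J$ along a unit vector $e$ is

$$T^{-2}\big\langle(y-\bar y_J)\,(e'(y-\bar y_J))^2\big\rangle .$$

Its mean norm is $O(1)$ by Lemma 1. With $h=\delta^{1/4}$, Taylor's theorem and Lemma 2 give

$$\nabla_uE\bar y_J(u)\,e=\frac{E\bar y_J(u+he)-E\bar y_J(u)}h+O(h)=H^{-1}e+O(\delta^{1/2}/h+h).\qquad∎$$

### 8.4 Proofs of Theorems 2 and 3

Now $T=0$, and $\lesssim$ and $O(\cdot)$ hide factors $\lambda^C$. Taking the exponent in $s\ge\tau^C$ large enough ensures that $s$ exceeds any fixed power of $\lambda$ that we need.

For a bundle $q$, put $\sigma_\ell=2q_\ell-1$, $w_\ell=|q_\ell-m_\ell|$ and

$$u_\ell(q)=-\alpha_\ell'y(q)+\tfrac12\sigma_\ell\|\alpha_\ell\|^2,\qquad P_\ell(u)=\Pr\big(\sigma_\ell(x_\ell+u)>0\big).$$

By (18), $\Lambda(q)=\prod_\ell P_\ell(u_\ell(q))$. On $\mathcal B$ we have $|u_\ell(q)|\le\bar u:=2\lambda^2\delta$, which we may take as small as we wish.

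Note that $P_\ell(0)=1-w_\ell$ and $v_\ell=w_\ell(1-w_\ell)$. So for $|u|\le\bar u$, Assumption 1 gives $P_\ell(u)\ge(1-w_\ell)/2$ and

$$|P_\ell^{(k)}(t)|/P_\ell(u)\le2Bw_\ell e^{B|t|},\qquad k=1,2,3,\quad t\in\mathbb R. \tag{27}$$

We use two more lemmas, proved in Section 8.5.

**Lemma 4** *$P$ is positive on $\mathcal B$, and (17) holds.*

**Lemma 5** *Let $y=y(q)$ and $\tilde y=\sum_\ell r_\ell(q_\ell-m_\ell)\alpha_\ell$. For $q\in\mathcal B$,*

$$\log\frac{\Lambda(q)}{\Pi(q)}=-y'\tilde y+\phi_1(q)+\tfrac12y'\phi_2(q)y+O(\delta). \tag{28}$$

*Here the scalar $\phi_1$ and the matrix $\phi_2$ are defined on all bundles and are $O(1)$ on $\mathcal B$. Each changes by $O(\delta^2)$, in Frobenius norm, when one coordinate changes. Also $0\le E_\Pi\phi_1\le B\tau$ and $E_\Pi\phi_2=-G_2$.*

**Proof of Theorems 2 and 3.** *Step 1: the chosen bundle $q^*$ is ordinary.* Since $E_\Pi\|q-m\|_1=2s$, (20) gives

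$$\Pi\big(\|y\|>\lambda^2\ \text{ or }\ \|q-m\|_1>3s\big)\le4e^{-\lambda^3/4}. \tag{29}$$

Suppose $q^0$ lies outside this event. Then $\|y(q^*)\|\le\|y(q^0)\|\le\lambda^2$. No single change improves on $q^*$, so any good with $q^*_\ell\ne q^0_\ell$ has $|x_\ell|\le\bar u$.

The number of goods with $|x_\ell|\le\bar u$ is a sum of independent indicators with mean at most $Cs\bar u\le s/4$. By Chernoff's bound it exceeds $s$ with probability at most $e^{-s/2}$. Hence $P(\mathcal B)\ge1-1/s$.

*Step 2: the correction terms concentrate.* By Lemma 4, $\phi_0=\log(P/\Lambda)$ is Lipschitz on $\mathcal B$ in Hamming distance, with some constant $c\lesssim\delta^2$. Extend it to all bundles, with the same constant, as

$$\min_{\tilde q\in\mathcal B}\big\{\phi_0(\tilde q)+c\|q-\tilde q\|_1\big\}.$$

Define

$$\hat\Lambda(q)=\Pi(q)\exp\big(E_\Pi\phi_1-y'\tilde y-\tfrac12y'G_2y\big),$$

which is proportional to the right side of (14). On $\mathcal B$, both $\Lambda$ and $\hat\Lambda$ are at most $\Pi\exp(\lambda^2\|\tilde y\|+\lambda^C)$. By Cauchy–Schwarz and (19), there is a constant $C_1\ge3$ such that every $\mathcal A\subseteq\mathcal B$ satisfies

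$$\Lambda(\mathcal A)+\hat\Lambda(\mathcal A)\le\exp(\lambda^{C_1})\,\Pi(\mathcal A)^{1/2}. \tag{30}$$

Apply (20) to $\phi_0,\phi_1,\phi_2$ with $n=4\lambda^{C_1}$. This gives a set $\mathcal G\subseteq\mathcal B$, with $\Pi(\mathcal B\setminus\mathcal G)\le6e^{-n}$, on which each of the three is within $O(\delta^2\sqrt s)=O(\delta)$ of its $\Pi$-mean. By (30) and $P\le\Lambda$, each of $P$, $\Lambda$ and $\hat\Lambda$ gives $\mathcal B\setminus\mathcal G$ mass at most $1/s$.

*Step 3: comparison.* On $\mathcal G$,

$$P=\Lambda\exp\big(E_\Pi\phi_0+O(\delta)\big),\qquad\Lambda=\hat\Lambda\exp\big(O(\delta)\big).$$

Since $\Lambda(\mathcal G)\ge P(\mathcal G)\ge1-2/s$, both $\Lambda(\mathcal G)$ and $\hat\Lambda(\mathcal G)$ are at least $1/2$.

So $P$ and the normalized restrictions of $\Lambda$ and $\hat\Lambda$ to $\mathcal B$ each give $\mathcal G$ probability $1-O(1/s)$. Their ratios are constant on $\mathcal G$ up to factors $\exp(O(\delta))$. They are therefore within $O(\delta)$ of one another in total variation, and $\delta\lesssim s^{-1/2}$.

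Finally, suppose all the $r_\ell$ equal $r$. Then $y'\tilde y=r\|y\|^2\ge0$, so $\hat\Lambda\le e^{B\tau}\Pi$ everywhere. By (29), $\hat\Lambda$ has mass at most $1/s$ outside $\mathcal B$, and the restriction to $\mathcal B$ can be dropped. ∎

### 8.5 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Take any bundle $q$ with $\sum_\ell w_\ell\le4s$ and any vector $u\in[-\bar u,\bar u]^L$. Let $Y_\ell=\sigma_\ell(x_\ell+u_\ell)$. For a set $R$ of goods, put $\beta_R=\sum_{k\in R}\sigma_k\alpha_k$ and

$$\operatorname{loss}(R)=\sum_{k\in R}\big(Y_k-\tfrac12\|\alpha_k\|^2\big)+\tfrac12\|\beta_R\|^2.$$

When $u=u(q)$, this is the utility lost by reversing the decisions on the goods in $R$.

Condition throughout on $Y_k>0$ for all $k$. The $Y_k$ remain independent. Let $\rho(q,u)$ be the conditional probability that $\operatorname{loss}(R)\ge0$ for all $R$. Then

$$P(q)=\Lambda(q)\,\rho(q,u(q)),\qquad q\in\mathcal B. \tag{31}$$

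The conditional distribution function of $Y_\ell$ is

$$h_\ell(t)=\frac{P_\ell(u_\ell)-P_\ell(u_\ell-\sigma_\ell t)}{P_\ell(u_\ell)},\qquad t\ge0.$$

By (27),

$$h_\ell(t)+|\partial h_\ell(t)/\partial u_\ell|\le Cw_\ell\,te^{Bt}. \tag{32}$$

In particular, with positive probability every $Y_k$ exceeds $\delta^2/2$, so $\rho>0$.

Fix $\ell$. Let $\mathcal E$ be the event that $\operatorname{loss}(R)\ge0$ for all $R\not\ni\ell$. Its probability does not depend on $(q_\ell,u_\ell)$. For $R\not\ni\ell$,

$$\operatorname{loss}(R\cup\{\ell\})=\operatorname{loss}(R)+Y_\ell+\sigma_\ell\alpha_\ell'\beta_R.$$

So the remaining inequalities say that $Y_\ell\ge\Theta$, where

$$\Theta=\max_{R\not\ni\ell}\big\{-\sigma_\ell\alpha_\ell'\beta_R-\operatorname{loss}(R)\big\}\ge0$$

depends on neither $Y_\ell$ nor $u_\ell$. Hence

$$\rho(q,u)=\Pr(\mathcal E)\,\big(1-E[h_\ell(\Theta)\mid\mathcal E]\big). \tag{33}$$

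Let $N$ count the goods $k\ne\ell$ with $Y_k<\delta^2/2$. On $\mathcal E$, every $R\not\ni\ell$ has $\operatorname{loss}(R)\ge\frac12(\|\beta_R\|^2-\delta^2N)^+$. Therefore

$$\Theta\le\max_{t\ge0}\big\{\delta t-\tfrac12(t^2-\delta^2N)^+\big\}\le\delta^2(1+\sqrt N).$$

The event $\mathcal E$ is increasing in the $Y_k$, and $N$ is decreasing. Harris's (1960) inequality says that an increasing and a decreasing function of independent variables have nonpositive covariance. So conditioning on $\mathcal E$ cannot raise the mean of an increasing function of $N$.

Without that conditioning, $N$ is a sum of independent indicators, with mean at most $C\tau$ by (32). It follows that

$$E\big[\Theta e^{B\Theta}\mid\mathcal E\big]\lesssim\delta^2.$$

With (32) and (33), this has two consequences:

1. Changing $q_\ell$, with $u$ fixed, changes $\log\rho$ by $O(\delta^2)$, provided both bundles have $\sum_kw_k\le4s$.
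2. $|\partial\log\rho/\partial u_\ell|\lesssim w_\ell\delta^2$.

Now take $q,\tilde q\in\mathcal B$ at Hamming distance $n\ge1$. Hold $u=u(q)$ fixed and move from $q$ to $\tilde q$, first removing goods and then adding them. Since $m_\ell\le1/2$, the sum $\sum_\ell w_\ell$ is increasing in the bundle, so it stays at most $4s$ along this path. Thus $\log\rho$ changes by $O(n\delta^2)$.

Then move $u$ linearly from $u(q)$ to $u(\tilde q)$. Each coordinate moves by at most $2n\delta^2$, so $\log\rho$ changes by $O(s\delta^2\cdot n\delta^2)=O(n\delta^2)$. By (31), this proves (17). ∎

**Proof of Lemma 5.** Expand each $\log P_\ell(u_\ell(q))$ to second order around zero. The constant terms sum to $\log\Pi(q)$. The first derivative is $r_\ell(q_\ell-m_\ell)$. By (27), the second and third derivatives are at most $Cw_\ell$ in absolute value on $[-\bar u,\bar u]$. Set

$$\phi_1=\tfrac12\sum_\ell r_\ell w_\ell\|\alpha_\ell\|^2,\qquad\phi_2=\sum_\ell(\log P_\ell)''(0)\,\alpha_\ell\alpha_\ell'.$$

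The linear terms sum to $-y'\tilde y+\phi_1$. The quadratic terms sum to $\frac12y'\phi_2y+O(s\delta^3)$, and the remainders sum to $O(s\delta^3)$. As $s\delta^3\lesssim\delta$, this gives (28).

The bounds on $\phi_1$ and $\phi_2$ follow from the derivative bounds and $E_\Pi w_\ell=2v_\ell$. Finally, summing over the two values of $q_\ell$,

$$E_\Pi(\log P_\ell)''(0)=-f_\ell^2\Big(\frac1{m_\ell}+\frac1{1-m_\ell}\Big)=-r_\ell f_\ell,$$

so $E_\Pi\phi_2=-G_2$. ∎
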